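# Linear-Time Probabilistic Reasoning in Bayes Nets with Selectors, without Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Domshlak and Shimony showed that a polytree with a common selector variable can be updated in linear time, provided that each state of the selector forces at most one variable. We show that this mutual exclusion requirement can be dropped. Each state may replace the probability tables of an arbitrary set of variables, the polytree may be any network of treewidth $w$, and $m$ further selectors of the original kind may be present. Given conjunctive evidence, all posterior marginals are computed with $O(8^m d^{3(w+1)}N)$ arithmetic operations, where $d$ bounds the domains of the non-selector variables and $N$ is the number of local table records in the input. For fixed $d,w,m$ this is linear, and hence optimal. Existing techniques incur an additional logarithmic or inverse-Ackermann factor, and we prove that circuits of sums and products cannot avoid the latter, even when every state forces just two variables.

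## 1. Introduction

Exact inference in Bayes networks (BNs) is NP-hard [9], so much effort has gone into identifying classes of networks where it is fast. Polytrees are the basic example [17]. Clustering extends their linear-time algorithm to networks of bounded treewidth [15], and conditioning handles an additional variable by solving one problem for each of its values. Both methods become expensive when a variable has many values and also many children. With $n$ of each they take quadratic time, even if context-specific independence (CSI) [6] allows the network to be written down in linear space.

Domshlak and Shimony [12] removed this overhead for a *selector*, a variable each of whose states forces at most one other variable to a specified value. Their main result (Theorem 7 in [12]) is a linear-time algorithm for a polytree with one selector and conjunctive evidence, assuming bounded in-degree and domains. It rests on mutual exclusion: the selected variable lies on just one side of each edge, so the states can be merged into a few cases per message. They leave open the treatment of states that affect several variables, of join trees, and of multiple or dependent selectors. For $m$ selectors they suggest a cost linear in $n$ and singly exponential in $m$.

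Some of this is within reach of other work. While mutual exclusion holds, the passage to join trees follows from the differential view of inference [10], or from expectation semirings [16]. Without it, one can visit the states one at a time using adaptive inference, at logarithmic cost per replaced table [1, 11, 18]. Data structures for semigroup products along tree paths [3] lower this overhead to an inverse-Ackermann factor $\alpha(n)$. None of these methods gives linear time, even for states that force two variables.

Our main contribution (Theorem 3) is a linear-time algorithm with *no restriction on the sets of variables that the states affect*. It applies to all networks of bounded treewidth, allows zero probabilities, and allows the selector to have parents. It also accommodates $m$ additional selectors of the kind studied in [12], at a cost of a factor $8^m$. The algorithm changes the basis of the messages, so that a message traveling down a path changes its coordinates only a bounded number of times. Some departure from ordinary sum-product computation is necessary, since for that model we prove an $\Omega(n\alpha(n))$ lower bound (Theorem 4).

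Section 2 defines the problem. Section 3 shows how to pass messages along long paths, first individually and then in aggregate. Section 4 develops the updating algorithm and two extensions. Section 5 discusses applications, related work, and limits on further generalization. The proofs of the supporting results are in the Appendix.

## 2. Problem Definition

Our network $\mathcal B$ has *ordinary* variables $X_1,\dots,X_n$ with pairwise disjoint domains $D_1,\dots,D_n$, each of size at most $d$, where $d\ge2$. We set $D_0=\{\perp\}$ and write $Pa(Y)$ for the ordinary parents of a variable $Y$. There are two kinds of additional variables.

- One **general selector** $S$ has an arbitrary finite domain and a conditional probability table (CPT) $M_S(s\mid Pa(S))$. Its parents, if any, are ordinary variables.
- There are $m\ge0$ **exclusive selectors** $R_1,\dots,R_m$, each with domain $D_0\cup D_1\cup\dots\cup D_n$. They have no parent except possibly $S$. We write $p_j^s(r)=P(R_j=r\mid S=s)$.

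If some exclusive selector takes a value in $D_i$, then $X_i$ is forced to that value. If several do, the one with the largest index prevails. Otherwise $X_i$ is drawn from a table $M_i^s(X_i\mid Pa(X_i))$, where $s$ is the state of $S$. Arcs from a selector to variables it never affects are omitted, and the resulting graph must be acyclic.

The input uses CSI as follows. For $i\ge1$, *record $i$* of state $s$ consists of $M_i^s$ and the numbers $p_j^s(r)$ for $r\in D_i$ and $1\le j\le m$. A default version of each such record is given once. Every state $s$ lists a set $T_s\subseteq\{1,\dots,n\}$ of records that it replaces, together with the replacements. It also has its own *record $0$*, consisting of $M_S(s\mid\cdot)$ and the numbers $p_j^s(\perp)$. With $J_s=T_s\cup\{0\}$, the number of records in the input is

$$N=n+\sum_s|J_s|.$$

The sets $T_s$ may have any size and may overlap in any way. Forcing $X_i$ is the special case where $M_i^s$ puts all its mass on one value.

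A *join tree of width $w$* is a tree whose nodes carry *bags* of at most $w+1$ ordinary variables, such that:

1. the bags containing any given variable form a subtree;
2. each of the sets $B_0=Pa(S)$ and $B_i=\{X_i\}\cup Pa(X_i)$ is assigned to a bag that contains it.

The selectors are in no bag. We assume that a join tree with $O(n)$ nodes is given. For fixed $w$, one can be found in linear time whenever it exists [5]. A polytree of in-degree at most $w$ has a join tree of width at most $w$: link the sets $B_i$ along its arcs. Thus the setting of Theorem 7 in [12] is the case of a polytree with $m=0$, $S$ a root, $|T_s|\le1$ and $N=O(dn)$.

*Conjunctive evidence* $E$ assigns values to some variables, possibly including selectors. *Belief updating* means computing $P(Y\mid E)$ for every variable $Y$, or reporting that $P(E)=0$. As in [12], an arithmetic operation or zero test takes unit time. Indices and pointers occupy words of $O(\log N)$ bits.

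## 3. Passing Messages along Paths in Constant Time

This section concerns an arbitrary rooted tree with $\nu$ nodes. Every non-root node $c$ has a parent $pa(c)$ and a $q\times q$ matrix $A_c$ over a field. For a downward path $u=c_0,c_1,\dots,c_h=v$, define

$$A(u,v)=A_{c_1}A_{c_2}\cdots A_{c_h},\qquad A(u,u)=I.$$

A column vector $\lambda$ sent up from $v$ arrives at $u$ as $A(u,v)\lambda$. A row vector $\pi$ sent down from $u$ arrives at $v$ as $\pi A(u,v)$.

If all the matrices were invertible, we could use $A(u,v)=A(\mathrm{root},u)^{-1}A(\mathrm{root},v)$. In a join tree they are typically singular, even when all CPTs are positive, because summing out a variable loses information. The rank may drop at every edge, and the different branches must share one data structure.

We choose a basis of row vectors at each node $v$, working down from the root. It is stored as the rows $g_{v,1},\dots,g_{v,q}$ of an invertible matrix $G_v$. Each coordinate $k$ also has a *birth depth* $b_v(k)$. At the root, $G_v=I$ and all birth depths are $0$. For a child $c$ of $p$, proceed as follows.

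1. Scan the coordinates in nondecreasing order of $b_p(k)$, that is, oldest first.
2. If $g_{p,k}A_c$ is outside the span of the images scanned before it, then $k$ is *kept* at $c$. Set $g_{c,k}=g_{p,k}A_c$ and $b_c(k)=b_p(k)$.
3. Otherwise $k$ is *reset* at $c$. Write $g_{p,k}A_c=\sum_l\rho_{c,k}(l)\,g_{c,l}$, where the row vector $\rho_{c,k}$ is supported on kept coordinates scanned before $k$. Set $b_c(k)=\mathrm{depth}(c)$.
4. After the scan, fill the rows of the reset coordinates with unit vectors that complete a basis.

Let $U_{c,k}$ be the identity matrix with row $k$ replaced by $\rho_{c,k}$. Let $W_c$ be the identity matrix with this replacement made for every $k$ reset at $c$. Comparing rows gives

$$G_pA_c=W_cG_c.\tag{1}$$

A long path may contain many resets, but only the first reset of each coordinate matters. On the path $c_0,\dots,c_h$, call $(t,k)$ a *first reset* if $t\ge1$ and $k$ is reset at $c_t$ but at none of $c_1,\dots,c_{t-1}$. There are at most $q$ first resets.

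**Lemma 1** *Let $V_t$ be the product, in any order, of the matrices $U_{c_t,k}$ over all $k$ for which $(t,k)$ is a first reset. If there are none, let $V_t=I$. Then for $0\le t\le h$,*

$$A(u,c_t)=G_u^{-1}\,V_1\cdots V_t\,G_{c_t}.\tag{2}$$

The reason is that a reset moves the weight of a coordinate only to coordinates that are at least as old. A message sent from $u$ therefore never acquires weight on a coordinate born below $u$. The first resets can be located quickly, which gives the following.

**Theorem 1** *After $O(q^3\nu)$ preprocessing time, the first resets of any downward path can be listed, in order, in $O(q^2)$ time given its endpoints $u,v$. For any vectors $\lambda$ and $\pi$, the products $A(u,v)\lambda$ and $\pi A(u,v)$ can be computed within the same bound.*

For belief updating we also need information at the interior nodes of the paths, which we cannot afford to visit separately for each path. A *request* is a tuple $(u,v,\pi,\lambda)$, where $u$ is an ancestor of $v$ or equal to it. Given a list of requests, define for each non-root node $c$ the $q\times q$ matrix

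$$C_c=\sum\big(A(c,v)\lambda\big)\big(\pi A(u,pa(c))\big).\tag{3}$$

The sum ranges over the requests whose path contains the edge from $pa(c)$ to $c$. Each term is the outer product of the two messages that meet at this edge.

**Theorem 2** *For any $\mu$ requests, all the matrices $C_c$ can be computed in total time $O(q^3(\nu+\mu))$.*

## 4. Updating in Join Tree+Selectors with Conjunctive Evidence

We first put the join tree into a convenient form. Root it, and for $0\le i\le n$ attach a new leaf $i$, with bag $B_i$, below the bag to which $B_i$ is assigned. Delete all subtrees that contain no new leaf. Split nodes with more than two children, copying their bags, and bypass nodes with one child. These steps take linear time and preserve the join tree conditions. The result has leaves $0,\dots,n$ and $n$ internal nodes, each with two children. We denote the sibling of $c$ by $\bar c$.

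A message at node $v$ has one entry for each pair $(x,H)$, where $x$ is an assignment to the bag of $v$ and $H\subseteq\{1,\dots,m\}$. The set $H$ specifies which exclusive selectors take a value in $D_i$ for some leaf $i$ in the subtree of $v$. We pad all messages with zeros to the common length

$$q=2^md^{w+1}.$$

In state $s$, the message at leaf $i$ is the column vector

$$\lambda_i^s(x,H)=\sum_{r\in D_i^H}f_i^s(x,H,r)\prod_{j\in H}p_j^s(r_j),\tag{4}$$

where $r=(r_j)_{j\in H}$ and, with square brackets denoting an indicator,

$$f_i^s(x,H,r)=\begin{cases}M_S(s\mid x),&i=0,\\ M_i^s\big(x(X_i)\mid x(Pa(X_i))\big),&i\ge1,\ H=\emptyset,\\ [\,x(X_i)=r_{\max H}\,],&i\ge1,\ H\ne\emptyset.\end{cases}$$

To enter the evidence, we drop from Eq. 4 every term in which some $r_j$ contradicts $E$. We also drop every term in which $x(X_i)$ (for $i\ge1$) or $s$ (for $i=0$) contradicts $E$.

An event $Q$ is *local to leaf $i$* if it has the form $X_i=a$ or $R_j=a$, with $a\in D_i$. Define $\lambda_i^{s,Q}$ by keeping only the terms of Eq. 4 that satisfy $Q$. For the event $R_j=a$, these are the terms with $j\in H$ and $r_j=a$.

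For an internal node $v$ with children $c$ and $\bar c$, define the bilinear map

$$\Phi_v(y,y')(x,H)=\sum y(x_1,H_1)\,y'(x_2,H_2).$$

Here $x_1$ and $x_2$ range over the assignments to the children's bags that agree with $x$ on shared variables, and $(H_1,H_2)$ ranges over the pairs of disjoint sets with union $H$. Set $\lambda_v^s=\Phi_v(\lambda_c^s,\lambda_{\bar c}^s)$.

For either child $c$, let $A_c[y]$ be the matrix of the linear map obtained from $\Phi_v$ by fixing the sibling's argument to $y$. This matrix depends linearly on $y$. Let $\omega$ be the row vector at the root that is $1$ where $H=\{1,\dots,m\}$ and $0$ elsewhere. The downward messages are

$$\pi^s_{\mathrm{root}}=\omega,\qquad \pi_c^s=\pi^s_{pa(c)}A_c[\lambda^s_{\bar c}].\tag{5}$$

**Lemma 2** *For every state $s$, and every event $Q$ local to leaf $i$,*

$$P(S=s,E)=\omega\lambda^s_{\mathrm{root}},\qquad P(Q,S=s,E)=\pi_i^s\lambda_i^{s,Q}.$$

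Evaluating all these messages for every $s$ would amount to conditioning on $S$. Instead, we evaluate only $O(|J_s|)$ messages for state $s$, and obtain the others in aggregate.

### 4.1 Computing the messages of one state

Let $\lambda_i^\circ$ and $\lambda_i^{\circ,Q}$ be the leaf vectors obtained from the default records, with both set to zero for $i=0$. Propagate the vectors $\lambda_i^\circ$ upward to obtain $\lambda_v^\circ$ at every node. We apply Section 3 to the matrices

$$A_c=A_c[\lambda^\circ_{\bar c}].$$

Call a node *active* for $s$ if its subtree contains a leaf of $J_s$. At an inactive node, $\lambda_v^s=\lambda_v^\circ$. Call a node *branching* if both its children are active. There are $|J_s|-1$ branching nodes.

In the subtree of active nodes, delete the two edges below each branching node. What remains is a collection of $2|J_s|-1$ downward paths, possibly of length zero, which we call *segments*. Each ends at a branching node or at a leaf of $J_s$. The edge above $c$ belongs to a segment exactly when $c$ is active and $\bar c$ is not. Hence, for every node $c$ on a segment from $u$ to $v$,

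$$\lambda_c^s=A(c,v)\lambda_v^s,\qquad \pi_c^s=\pi_u^sA(u,c).\tag{6}$$

The endpoints of the segments of all states can be found in $O(N)$ time. One bucket sort puts all the sets $J_s$ in left-to-right order. The branching nodes of $s$ are the lowest common ancestors of consecutive leaves of $J_s$, and each is found in constant time after linear preprocessing [13]. Insert each of them into the list between its two leaves. The shallowest node of the list is an ancestor of all the others, and the same holds recursively on its left and on its right. The tree formed by these nodes is therefore the Cartesian tree of the list by depth, which the usual stack algorithm builds in $O(|J_s|)$ time. Its nodes are the lower endpoints of the segments. Each upper endpoint is the root, or the appropriate child of the next branching node above.

We now compute $\lambda^s$ at all segment endpoints from the bottom up, and then $\pi^s$ from the top down. A branching node is handled by $\Phi_v$ and Eq. 5, and a segment by Eq. 6 and Theorem 1. This takes $O(q^3|J_s|)$ time. It yields $P(S=s,E)$, as well as $\pi_i^s$ for every $i\in J_s$.

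### 4.2 Computing the aggregated $\pi$ messages

A state also influences variables whose records it leaves unchanged. To account for this, define

$$\Pi_c=\sum_{s:\ c\text{ is inactive for }s}\pi_c^s.$$

Since $0\in J_s$ for all $s$, we have $\Pi_{\mathrm{root}}=0$.

Form one request $(u,v,\pi_u^s,\lambda_v^s)$ for every segment of every state. By Eq. 6 and the description of segment edges above, the matrices in Eq. 3 are

$$C_{\bar c}=\sum_{s:\ \bar c\text{ active},\ c\text{ inactive}}\lambda_{\bar c}^s\,\pi^s_{pa(c)}.\tag{7}$$

The states for which $c$ is inactive fall into two classes. In the first, $\bar c$ is also inactive. These are exactly the states for which $pa(c)$ is inactive, and by Eq. 5 they contribute $\Pi_{pa(c)}A_c$ to $\Pi_c$. In the second class, $\bar c$ is active. Writing $e_k$ for the $k$th unit row vector, each such state contributes

$$\pi^s_{pa(c)}A_c[\lambda_{\bar c}^s]=\sum_{k=1}^q\lambda^s_{\bar c}(k)\,\pi^s_{pa(c)}\,A_c[e_k^{\mathsf T}].$$

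Summing over the second class by means of Eq. 7, we obtain

$$\Pi_c=\Pi_{pa(c)}A_c+\sum_{k=1}^q(e_kC_{\bar c})\,A_c[e_k^{\mathsf T}].\tag{8}$$

Finally, by Lemma 2, every event $Q$ local to leaf $i$ satisfies

$$P(Q,E)=\Pi_i\lambda_i^{\circ,Q}+\sum_{s:\ i\in J_s}\pi_i^s\lambda_i^{s,Q}.\tag{9}$$

### 4.3 JoinTree+Selectors Algorithm

Figure 1 collects the steps.

> **JoinTree+Selectors**
>
> 1. Build the binary tree, the maps $\Phi_v$, and the leaf vectors of all records.
> 2. Compute all $\lambda_v^\circ$ and $A_c$, and preprocess as in Theorem 1.
> 3. Find the segments. For each state $s$, compute $\lambda^s$ and $\pi^s$ at their endpoints, and compute $P(S=s,E)$.
> 4. Compute all $C_c$ by Theorem 2, with one request per segment.
> 5. Compute all $\Pi_c$ from the top down, using Eq. 8.
> 6. Compute $P(Q,E)$ for all local events, using Eq. 9.
> 7. Compute $P(E)=\sum_sP(S=s,E)$. If it is zero, report this. Otherwise divide the probabilities from steps 3 and 6 by it.

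Figure 1: Belief updating with one general selector and $m$ exclusive selectors.

**Theorem 3** *Let $\mathcal B$ be a Bayes network with one general selector and $m$ exclusive selectors, given by $N$ records and a join tree of width $w$. Suppose its ordinary variables have at most $d$ values, and let $E$ be any conjunctive evidence. Then* JoinTree+Selectors *deterministically computes $P(E)$ and, if $P(E)>0$, the exact posterior marginals of all variables, including the selectors, in time*

$$O\big(8^m\,d^{3(w+1)}\,N\big).$$

**Proof:** The posterior of $S$ is correct by Lemma 2. Every value of every other variable defines a local event, so the remaining posteriors are correct by Eq. 9. Apart from step 7, the only divisions are by nonzero pivots in Gaussian elimination, so the tables may contain zeros.

For the running time, the sum in Eq. 4 factors over $j\in H$. One leaf vector therefore costs $O(q(md+w+1))=O(q^2)$. A leaf has at most $(m+1)d\le q$ local events, so all the vectors of one record cost $O(q^3)$.

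Each $\Phi_v$ is a $q\times q\times q$ array of zeros and ones. It is built in $O(q^3)$ time after tabulating which pairs of assignments agree and which pairs of sets are disjoint, with their unions. Applying it, or forming $A_c[y]$, also costs $O(q^3)$. Thus steps 1 and 2 take $O(q^3N)$ time.

There are fewer than $2N$ segments, so steps 3 and 4 take $O(q^3N)$ time by Theorems 1 and 2. The matrices $A_c[e_k^{\mathsf T}]$ are slices of the array $\Phi_{pa(c)}$, so step 5 costs $O(q^3)$ per node. Steps 6 and 7 cost $O(q^2)$ per record. The total is $O(q^3N)$, and $q^3=8^md^{3(w+1)}$. □

In particular, for fixed $d,w,m$, a selector with $O(n)$ states that affect a bounded number of variables on average is handled in $O(n)$ time.

The unit-cost model does not conceal unusually long numbers. Fix $q$, and suppose the inputs have a common denominator of $\beta$ bits. The messages, their aggregates, and the matrices $A(u,v)$ then have entries of $O(n\beta+\log N)$ bits. Each row of $G_v$ is a row of some $A(u,v)$, and the sums accumulated at a node $c$ in the proof of Theorem 2 involve no inverses other than $G_c^{-1}$ and $G_{pa(c)}^{-1}$. Intermediate values therefore obey the same bound. The algorithm does rely on exact rank tests, and we make no claim about its stability in floating point.

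### 4.4 Extensions

The preprocessing in step 2 does not depend on the states, so they may be supplied afterwards as queries.

**Corollary 1** *A Bayes network without selectors, of bounded width and domain size and with conjunctive evidence, can be preprocessed in $O(n)$ time for the following queries. A query names a variable and $k$ temporary changes, each of which replaces a CPT (keeping its parents) or adds or retracts an observation. The resulting posterior of that variable, if defined, is returned in time $O(1+k\log(k+1))$, independently of $n$.*

**Proof:** The CPT of $X_i$ and the observation on $X_i$ enter only through leaf $i$. Treat the query as a state of probability $1$, with $J_s$ consisting of leaf $0$, the changed leaves, and the leaf of the named variable. Sort these leaves, run Section 4.1, apply Lemma 2, and normalize. □

A state may also introduce arcs that the join tree does not cover. The network may then have unbounded treewidth even after the selectors are removed.

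**Corollary 2** *Suppose the replacement CPTs of state $s$ may also depend on a set $Z_s$ of ordinary variables anywhere in the network, subject only to acyclicity. Then Theorem 3 holds with $N$ replaced by $n+\sum_sd^{|Z_s|}(|J_s|+|Z_s|)$, where $w$ is still the width without the additional arcs.*

**Proof:** Replace $s$ by one state $(s,z)$ for each assignment $z$ to $Z_s$. Substitute $z$ into the replacement CPTs. For each $X_i\in Z_s$, multiply the vectors of leaf $i$ entrywise by the indicator of $X_i=z(X_i)$. The expansion in the proof of Lemma 2 now gives the same probabilities with the event $Z_s=z$ added. Sections 4.1 and 4.2 apply to arbitrary leaf vectors, and summing over $z$ gives the required marginals. □

## 5. Discussion

### 5.1 Applications

In the presentation systems that motivated [12], a selector models a user's next action on a document. A general selector lets that action change several components at once, as a layout preset would, and lets its effect on each component be random. The exclusive selectors model further single-component choices, whose distributions may depend on the preset. The same model describes diagnosis from a list of fault scenarios, each of which alters several mechanisms. Theorem 3 then gives the posterior of every scenario and every component in time proportional to the size of the system plus the total length of the list.

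### 5.2 Related work

The problem, and the idea of aggregating selector states inside $\pi$ and $\lambda$ messages, come from [12]. Our messages for a fixed state are ordinary join tree messages with an extra index $H$. That index is a standard device of dynamic programming over subsets, and for $m=1$ it is the first-order expectation semiring [16]. Together with differentiation [10], it already handles exclusive selectors on their own. The new part of Theorem 3 is the general selector.

The closest inference algorithms are those of Delcher et al. [11], Acar et al. [1], and Sümer et al. [18], which take logarithmic time per change or query. Unlike Corollary 1, they support permanent changes. Alon and Schieber [3] compute tree path products in any semigroup in $O(\alpha(n))$ steps after linear preprocessing. Their structure could replace Theorem 1 in Section 4.1, at the price of that factor. For finite semigroups, constant query time is obtained from Simon's factorization forests and Colcombet's deterministic version of them [8]. Ait El Manssour et al. [2] construct factorization trees of bounded height for sequences of rational matrices, and use them to compute algebraic closures.

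Keeping the oldest independent vectors is the *elder rule* of persistent homology, and the bases of Section 3 are relatives of barcode bases for a sequence of linear maps [14, 20]. Bases with timestamps are also folklore for range queries about linear spans. Barcode bases are obtained by revising earlier bases as new maps arrive, and different branches of a tree can require incompatible revisions. We leave earlier bases fixed and store the vectors $\rho_{c,k}$ instead. Theorem 2 combines this with the familiar method of adding values along a path by recording differences.

### 5.3 Limits on further generalization

A *sum-product circuit* has table entries and nonnegative constants as inputs, and binary additions and multiplications as gates. Before normalization, variable elimination, conditioning, and division-free join tree propagation all evaluate such circuits. No such circuit can match Theorem 3.

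**Theorem 4** *For infinitely many $n$ there are a network and evidence $E$ with the following properties. The ordinary variables are binary and form a tree of size $O(n)$. There is one root selector $S$, with $O(n)$ states, each forcing two variables. Every table entry is a constant, $\theta_i$, or $1-\theta_i$. Every sum-product circuit that outputs all the values $P(S=s,E)$, for all $\theta\in(0,1)^n$, has $\Omega(n\alpha(n))$ gates.*

Domshlak and Shimony also give a linear-time algorithm, for null evidence, on *directed-path singly connected* networks, in which any two nodes are joined by at most one directed path. Dropping mutual exclusion from that result meets an obstacle, as does adding a second general selector to ours.

**Theorem 5** *Restrict attention to null evidence and to ordinary variables with at most three values and two ordinary parents. A linear-time updating algorithm for either of the following classes would count the triangles of any graph in time linear in its number of vertices and edges:*

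1. *directed-path singly connected networks with one root selector whose states each force two variables;*
2. *polytrees with two independent general selectors acting on disjoint sets of variables.*

*Moreover, updating a polytree with $m$ independent exclusive selectors is #P-hard when $m$ is part of the input.*

We know of no linear-time algorithm for counting triangles. Theorem 5 does not show that the base $8$ or the exponent $3(w+1)$ in Theorem 3 is best possible, and improving them is left open.

## 6. Summary

In a network of bounded treewidth and domain size, a selector admits linear-time belief updating whether or not its effects are mutually exclusive. The cost is proportional to the number of tables needed to describe the network using CSI, and each additional exclusive selector multiplies it by a constant. The algorithm rests on a change of basis that lets messages cross arbitrarily long paths, and be accumulated along them, at constant cost per path. Sum-product circuits cannot attain this bound.

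## Appendix

**Proof of Lemma 1:** Let $O_t$ be the set of coordinates reset at none of $c_1,\dots,c_t$. Birth depths at $u$ are at most $\mathrm{depth}(u)$, and a reset below $u$ assigns a larger one. Hence

$$k\in O_t\iff b_{c_t}(k)\le\mathrm{depth}(u).$$

Fix any row vector $z_0$ and put $z_t=z_{t-1}W_{c_t}$. We show by induction that $z_t$ vanishes outside $O_t$, and that $z_t=z_{t-1}V_t$ for $t\ge1$. The base case holds because $O_0$ contains every coordinate.

Suppose $z_{t-1}$ vanishes outside $O_{t-1}$. The coordinates with a first reset at $t$ form the set $I_t=O_{t-1}\setminus O_t$. Any other coordinate reset at $c_t$ has value zero in $z_{t-1}$, so

$$z_t=z_{t-1}+\sum_{k\in I_t}z_{t-1}(k)\,(\rho_{c_t,k}-e_k).\tag{10}$$

Let $k\in I_t$ and $\rho_{c_t,k}(l)\ne0$. Then $l$ is kept at $c_t$ and was scanned before $k$. Therefore

$$b_{c_t}(l)=b_{c_{t-1}}(l)\le b_{c_{t-1}}(k)\le\mathrm{depth}(u),$$

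and $l\in O_t$. Thus Eq. 10 clears the coordinates in $I_t$ and otherwise changes only coordinates in $O_t$. So $z_t$ vanishes outside $O_t$.

Multiplying a row vector $z$ by $U_{c_t,k}$ adds $z(k)(\rho_{c_t,k}-e_k)$ to it. For $k\in I_t$, this changes no coordinate of $I_t$ other than $k$. Applying these matrices to $z_{t-1}$ in any order therefore gives Eq. 10, which completes the induction.

Since $z_0$ was arbitrary, $W_{c_1}\cdots W_{c_t}=V_1\cdots V_t$. Repeated use of Eq. 1 gives $G_uA(u,c_t)=W_{c_1}\cdots W_{c_t}G_{c_t}$, and Eq. 2 follows. □

**Proof of Theorem 1:** Gaussian elimination computes $G_c$, $G_c^{-1}$ and the vectors $\rho_{c,k}$ in $O(q^3)$ time per node.

For each coordinate $k$, mark the root and the nodes where $k$ is reset. Form a tree $\mathcal T_k$ on the marked nodes, in which the parent of a node is its nearest marked proper ancestor. At every node $v$ of the original tree, store its nearest marked ancestor $a_k(v)$, allowing $v$ itself. After linear preprocessing of a rooted tree, the ancestor of a given node at a given depth can be found in constant time [4]. Preparing all the trees $\mathcal T_k$ in this way costs $O(q\nu)$.

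Coordinate $k$ is reset at one of $c_1,\dots,c_h$ exactly when $a_k(v)\ne a_k(u)$. In that case its first reset is at the ancestor of $a_k(v)$ in $\mathcal T_k$ that lies one level below $a_k(u)$. So at most $q$ ancestor queries find all the first resets, and we sort them by depth in $O(q^2)$ time.

By Lemma 1, $A(u,v)$ is a product of two stored matrices and at most $q$ matrices $U_{c,k}$. Each $U_{c,k}$ differs from the identity in one row, so it can be applied to a row or column vector in $O(q)$ time. □

**Proof of Theorem 2:** For a request with path $u=c_0,\dots,c_h=v$, put

$$y_t=A(c_t,v)\lambda\quad(0\le t\le h),\qquad z_t=\pi A(u,c_t)G_{c_t}^{-1}\quad(0\le t<h),$$

and set $z_{-1}=z_h=0$. Start with a zero matrix $\Delta_c$ at every node. For each request and each $0\le t\le h$, add

$$y_t\,(z_{t-1}-z_t)$$

to $\Delta_{c_t}$.

By Lemma 1, $z_t=z_{t-1}V_t$ for $1\le t<h$. The added matrix is therefore zero unless $t=0$, $t=h$, or $t$ has a first reset, and we visit only these positions. There are at most $q+2$ of them. The required vectors $z_t$ are obtained from $\pi G_u^{-1}$ by applying the matrices $U_{c,k}$ of the first resets in order. Each required $y_t$ costs $O(q^2)$ by Theorem 1, as does each outer product. Thus a request costs $O(q^3)$.

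Next compute, from the leaves upward,

$$\widehat C_c=\Delta_c+\sum_{c':\ pa(c')=c}A_{c'}\widehat C_{c'}.\tag{11}$$

We claim that $C_c=\widehat C_c\,G_{pa(c)}$ for every non-root node $c$. Both sides are additive over requests, so it suffices to consider a single request.

At a node whose subtree does not meet the path, $\widehat C_c=0$. On the path we show that $\widehat C_{c_t}=y_tz_{t-1}$, by downward induction on $t$. For $t=h$ this holds because $z_h=0$. For $t<h$, we have $A_{c_{t+1}}y_{t+1}=y_t$, and so

$$\widehat C_{c_t}=y_t(z_{t-1}-z_t)+A_{c_{t+1}}y_{t+1}z_t=y_tz_{t-1}.$$

In particular $\widehat C_u=0$, and hence $\widehat C$ also vanishes at all ancestors of $u$. For $1\le t\le h$,

$$\widehat C_{c_t}G_{c_{t-1}}=\big(A(c_t,v)\lambda\big)\big(\pi A(u,c_{t-1})\big),$$

which is the term in Eq. 3. This proves the claim. Eq. 11 and the final multiplications cost $O(q^3\nu)$ in total. □

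**Proof of Lemma 2:** Expand $\omega\lambda^s_{\mathrm{root}}$ using the maps $\Phi_v$ and Eq. 4. A term of the expansion chooses a pair $(x_v,H_v)$ at every node, and a tuple in $D_i^{H_i}$ at every leaf $i$.

The assignments $x_v$ agree across every edge. Since the bags containing a variable form a subtree, such choices correspond one-to-one to assignments to $X_1,\dots,X_n$. The leaf sets $H_0,\dots,H_n$ are disjoint, have union $\{1,\dots,m\}$, and determine all the other sets $H_v$. Together with the leaf tuples, they correspond one-to-one to assignments $(r_1,\dots,r_m)$ to the exclusive selectors, via $H_i=\{j:r_j\in D_i\}$.

There is thus one term for each complete assignment with $S=s$, and it is dropped exactly when that assignment contradicts $E$. Its value is

$$M_S(s\mid Pa(S))\ \prod_{j=1}^mp_j^s(r_j)\ \prod_{i=1}^nP(X_i\mid Pa(X_i),s,r_1,\dots,r_m),$$

evaluated at the assignment. This is the probability of the assignment, which proves the first identity.

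Replacing $\lambda_i^s$ by $\lambda_i^{s,Q}$ keeps exactly the terms that satisfy $Q$. The messages from the siblings along the path from leaf $i$ to the root do not change. By Eq. 5, the resulting sum is $\pi_i^s\lambda_i^{s,Q}$. □

**Proof of Theorem 4:** We use the lower bound of Chazelle and Rosenberg [7]. For infinitely many $n$, there is a family of $K=O(n)$ intervals $[a,b]\subseteq\{1,\dots,n\}$ with the following property: any straight-line program of binary additions that computes all the sums $\xi_a+\dots+\xi_b$ from commuting indeterminates $\xi_1,\dots,\xi_n$ has length $\Omega(n\alpha(n))$.

Take a chain $X_1,\dots,X_{n+1}$ in which, by default, $X_1=0$ and each later variable copies its predecessor. For $i\le n$, give $X_i$ a child $Y_i$ with

$$P(Y_i=1\mid X_i=0)=1,\qquad P(Y_i=1\mid X_i=1)=\theta_i.$$

The selector is uniform over the intervals, and state $[a,b]$ forces $X_a=1$ and $X_{b+1}=0$. The evidence is that every $Y_i$ equals $1$. Then

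$$P(S=[a,b],E)=\frac1K\,\theta_a\theta_{a+1}\cdots\theta_b.$$

Consider a sum-product circuit for these values. After eliminating the inputs and gates that are identically zero, all values are positive on $(0,1)^n$. Choose positive reals $\xi_i$ that are linearly independent over the rationals, set $\theta_i=\varepsilon^{\xi_i}$, and let $\varepsilon\to0^+$.

By induction, every value in the circuit is $\Theta(\varepsilon^\gamma)$ for some nonnegative integer combination $\gamma$ of the $\xi_i$. The exponent is $0$ for a positive constant or for $1-\theta_i$, and is $\xi_i$ for $\theta_i$. At a product gate the exponents add, and at a sum gate the smaller one is taken.

Replace each sum gate by a wire from an input of smallest exponent. Replace each product gate by an addition, omitting additions of zero. The resulting program outputs $\xi_a+\dots+\xi_b$ for every interval in the family. By linear independence, it also does so when the $\xi_i$ are indeterminates. The circuit therefore has $\Omega(n\alpha(n))$ product gates. □

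**Proof of Theorem 5:** Take a graph with $n_0$ vertices, $n_1\ge1$ edges, $\tau$ triangles, and no isolated vertices. There are exactly $3\tau$ pairs consisting of an edge and a vertex adjacent to both its ends.

For each vertex $a$, create a binary variable $Y_a$ with no ordinary parents and default value $0$. Let $S$ choose a uniformly random edge $\{a,b\}$ and force $Y_a=Y_b=1$. By a *counter* we mean a binary tree of deterministic variables whose output is the sum of its inputs, capped at $2$.

For class 1, give each vertex $u$ its own counter, whose inputs are the variables $Y_a$ for the neighbors $a$ of $u$. The network has size $O(n_0+n_1)$ and, without $S$, is directed-path singly connected. The probabilities that the counters output $2$ sum to $3\tau/n_1$.

For class 2, add instead a second variable $Y'_a$, with default value $0$, for each vertex $a$. A second selector chooses a uniformly random vertex $u$ and forces $Y'_a=1$ for all neighbors $a$ of $u$. Its states replace $2n_1$ tables in total. Feed the conjunctions $Y_a\wedge Y'_a$ into a single counter. The ordinary variables form a polytree, the input has size $O(n_0+n_1)$, and the counter outputs $2$ with probability $3\tau/(n_0n_1)$.

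For the last assertion, let $(a_{ji})$ be an $m\times m$ matrix of zeros and ones. Take binary variables $X_1,\dots,X_m$ with default value $0$, and a tree of conjunctions with these as inputs. Let $R_j$ force $X_i=1$ with probability $a_{ji}/m$, and take the value $\perp$ with the remaining probability. The final conjunction equals $1$ exactly when the $m$ selectors choose $m$ distinct variables. Its probability is the permanent of the matrix divided by $m^m$, and computing this permanent is #P-hard [19]. □
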